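# On the Number of Past Observations that Kernel and Nearest-Neighbour Predictors Can Use

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how fast the number $m$ of past observations used by a kernel or nearest-neighbour predictor may grow with the sample size $n$, when the regression function is not assumed smooth. Paths are compared in an $\ell^p$ distance, possibly with polynomial or exponential discounting. If $m\to\infty$ and $m\le c\log\log n$, an explicit average of moving window predictors approaches the optimal predictor in mean. This holds for every bounded, conditionally stationary sequence with comparable block distributions and a polynomial rate of strong mixing. In the other direction, for each such distance we construct one stationary, exponentially mixing sequence, with a singular marginal distribution, on which the method fails whenever $C\log\log n\le m\le \log n/(24\log\log n)$. It fails simultaneously for all bandwidths, all numbers of neighbours and all non-negative kernels that decrease with the distance. The constants $c$ and $C$ do not match. Histogram predictors remain consistent on the same class for any $m\to\infty$ with $m=o(\log n)$. Thus, in the range considered, centring the window at the observed path turns an exponential curse of dimensionality into a doubly exponential one.

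*2020 Mathematics Subject Classification:* 62G08, 62M20, 60G25, 28A15.

*Keywords and Phrases:* Nonparametric prediction, method of analogues, conditional stationarity, curse of dimensionality, differentiation of measures.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are the first terms of a sequence $X$ of random variables with values in $[0,1]$ and unknown law. The best forecast of the next term in mean square is
$$\Pi_n=E[X_{n+1}\mid X_n,\dots,X_1].$$
We call a predictor $\hat\Pi_n$ *consistent* if $E|\hat\Pi_n-\Pi_n|\to0$. For a bounded function of the data, this means that its excess mean square error tends to zero.

The method of analogues (Lorenz (1969)) searches the record for paths that resemble the latest one, and averages the values that followed them. It requires a *memory* $m<n$, which determines the pairs
$$U_i=(X_i,\dots,X_{i-m+1}),\qquad V_i=X_{i+1},\qquad i\ge m,$$
and a distance between paths. We fix $p\in[1,\infty]$ and numbers $1=w_1\ge w_2\ge\dots>0$, and put
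$$\|u\|=\Big(\sum_{l=1}^m w_l^p|u_l|^p\Big)^{1/p},\qquad\text{or}\qquad \|u\|=\max_{l\le m}w_l|u_l|\quad\text{if }p=\infty. \tag{1.1}$$
Throughout we assume that
$$\log\big(1+\log(1/w_l)\big)=o(l)\qquad(l\to\infty). \tag{1.2}$$
This allows $w_l\equiv1$, as well as polynomial and exponential discounting. The open ball with centre $u$ and radius $r$ is denoted by $B(u,r)$. The *moving window predictor* is
$$R_{n,r}=\frac{\sum_{i=m}^{n-1}V_i\,1_{[U_i\in B(U_n,r)]}}{\sum_{i=m}^{n-1}1_{[U_i\in B(U_n,r)]}}, \tag{1.3}$$
taken to be the mean of $V_m,\dots,V_{n-1}$ if the window is empty.

More generally, an *analogue predictor with memory $m$* is a sum $\sum_{i=m}^{n-1}W_iV_i$ whose random weights satisfy
$$W_i\ge0,\qquad \sum_iW_i=1,\qquad W_i\ge W_j\ \text{ whenever }\ \|U_i-U_n\|\le\|U_j-U_n\|. \tag{1.4}$$
Apart from this, the weights may depend in any way on the data and on the law of $X$. The class contains the nearest-neighbour predictors and the Nadaraya–Watson predictors with a non-negative, radially non-increasing kernel, however they are tuned. Every analogue predictor is a convex combination of averages over non-empty windows.

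Caires and Ferreira (2003) studied (1.3) for the maximum norm and fixed $m$. They proved convergence to the regression function for mixing sequences that are *conditionally stationary*, meaning that the law of $V_i$ given $U_i$ does not change with $i$. In their Section 3 they went on to ask how close the method comes to $\Pi_n$, and whether $m$ ought to increase with $n$. Under further conditions they showed that a large fixed $m$ gives a small error. They expected that a rate of growth for $m$ could not be specified without detailed knowledge of the process. We show that a rate can be specified, but that it is very slow.

For fixed $m$ and independent data, local averaging is consistent with no regularity assumptions (Stone (1977), Devroye and Wagner (1980), Devroye (1981)). For growing memory, Morvai, Yakowitz and Algoet (1997) proved consistency for stationary ergodic sequences when paths are matched by the cells of a partition. Their memory can grow almost as fast as $\log n$. Results for windows centred at $U_n$ take other routes. Hong and Linton (2016) impose smoothness on a regression function of infinite order, and Biau et al. (2010) aggregate infinitely many predictors, each of fixed memory. The negative results of Györfi, Morvai and Yakowitz (1998) concern the class of all ergodic sequences, with no rate of mixing.

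The closest precedents for our counterexample are the failures of the density theorem in Hilbert space, due to Preiss (1981) and Preiss, Riss and Tišer (2021). Cérou and Guyader (2006) showed that a failure of this kind can make nearest neighbours inconsistent; see Györfi et al. (2026) for a current account. Those examples live in a fixed infinite-dimensional space and do not relate the dimension to the sample size. In finite dimension the familiar obstacle is a shortage of close neighbours, which calls for samples of size exponential in $m$ (see for example Pestov (2013)). We know of no earlier result that gives a threshold of order $\log\log n$.

In Section 2 we prove that an average of the predictors (1.3) is consistent for bounded, conditionally stationary, polynomially mixing sequences with comparable block distributions. The condition is that $m\to\infty$ and $m\le c\log\log n$; for $p=\infty$ any $c<1/\log2$ will do (Theorem 2.1). Sections 3 and 4 construct a stationary, exponentially mixing sequence for which no analogue predictor is consistent if
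$$C\log\log n\le m\le\frac{\log n}{24\log\log n}$$
(Theorem 4.1). Close neighbours are plentiful in this range, but they are unrepresentative. Section 5 exhibits a dependence at lag $M$ that a histogram learns from $e^{O(M)}$ observations. Analogue predictors cannot learn it from $\exp(e^{cM})$ observations, for some $c>0$, with any non-random memory up to $\log n/(24\log\log n)$.

The order $\log\log n$ has a simple origin. A sample of size $n$ gives access to roughly $\log n$ dyadic scales of distance. In dimension $m$, centred averages can be misleading at exponentially many scales, and essentially at no more. The method is therefore safe only while $e^{cm}$ is small compared with $\log n$.

## 2 Consistency

Put $\kappa=2$ if $p=\infty$ and $\kappa=5$ otherwise. For a probability measure $\mu$ on $[0,1]^m$ and $x$ in its support, let
$$\mathcal A_rf(x)=\frac1{\mu(B(x,r))}\int_{B(x,r)}f\,d\mu .$$
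Our first tool is a classical covering inequality (cf. Devroye and Wagner (1980)).

**Lemma 2.1.** *For all $r>0$ and $f\in L^2(\mu)$, we have $\int(\mathcal A_rf)^2d\mu\le\kappa^m\int f^2d\mu$.*

*Proof.* A ball $B(y,r)$ can be covered by $\kappa^m$ sets within each of which all distances are less than $r$. For $p=\infty$, use its orthants. In general, use the balls of radius $r/2$ around a maximal $r/2$-separated subset, which has at most $5^m$ points by comparison of volumes. Each of these sets contributes at most 1 to $\int_{B(y,r)}\mu(B(x,r))^{-1}\mu(dx)$. Now use $(\mathcal A_rf)^2\le\mathcal A_r(f^2)$ and Fubini's theorem. □

The next lemma shows that the exponential factor disappears on averaging over enough radii. Averaging over scales in order to exploit a telescoping sum is a familiar device in fractal geometry; compare Hochman and Shmerkin (2012). Let $L\ge m\ge4$ be integers, and put
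$$s=m+\lceil\log_2(1/w_m)\rceil,\qquad \delta=2m2^{-m},\qquad \theta_r(x)=\log\frac{\mu(B(x,(1+\delta)r))}{\mu(B(x,(1-\delta)r))}.$$
For a function $h_r(x)$ write $\langle h_r\rangle=L^{-1}\int_0^L\int h_{2^{-t}}(x)\,\mu(dx)\,dt$.

**Lemma 2.2.** *There is an absolute constant $C$ such that $\langle\theta_r\rangle\le Cm\delta$ and, whenever $|f|\le1$,*
$$\big\langle|\mathcal A_rf|\big\rangle\le\int|f|\,d\mu+\Big(\frac{2s\kappa^m}{L}\Big)^{1/2}+Cm\delta. \tag{2.1}$$

*Proof.* We have $w_m\|u\|_\infty\le\|u\|\le m\|u\|_\infty$. Partitioning $[0,1]^m$ into cubes of side $2^{-t}/(2m)$ therefore gives
$$\int\frac{\mu(dx)}{\mu(B(x,2^{-t}))}\le(1+m2^{t+1})^m. \tag{2.2}$$
The function $H(t)=-\int\log\mu(B(x,2^{-t}))\,\mu(dx)$ is non-negative and non-decreasing. By Jensen's inequality it is at most $m\log(1+m2^{t+1})$. Since $\delta\le1/2$, we have $2^{-2\delta}\le1-\delta$ and $1+\delta\le2^{2\delta}$. Hence
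$$\langle\theta_r\rangle\le\frac1L\int_0^L\big[H(t+2\delta)-H(t-2\delta)\big]dt\le\frac{4\delta H(L+1)}L\le Cm\delta .$$

Next, translate the dyadic grids by a common vector that is uniform on $[0,2^s)^m$. For $j\ge-s$, let $f_j$ be the conditional expectation of $f$ under $\mu$ given the cell of side $2^{-j}$. For $r=2^{-t}$ with $j\le t<j+1$, write
$$f=f_{j-s}+(f_{j+s}-f_{j-s})+(f-f_{j+s}).$$

The probability that $B(x,r)$ is not contained in a single cell of side $2^{s-j}$ is at most $2m2^{-s}/w_m\le\delta$. When it is so contained, $\mathcal A_rf_{j-s}(x)=f_{j-s}(x)$. After averaging over the translation, the first term thus contributes at most $\int|f|d\mu+\delta$.

Orthogonality of martingale differences gives $\sum_{j=0}^{L-1}\int(f_{j+s}-f_{j-s})^2d\mu\le2s$. By Lemma 2.1 and the Cauchy–Schwarz inequality, the second term contributes at most $(2s\kappa^m/L)^{1/2}$.

Cells of side $2^{-j-s}$ have diameter at most $\delta r$, so those that meet $B(x,(1-\delta)r)$ lie inside $B(x,r)$. The third term is bounded by 2 and integrates to zero on each cell. Therefore
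$$|\mathcal A_r(f-f_{j+s})(x)|\le2\Big(1-\frac{\mu(B(x,(1-\delta)r))}{\mu(B(x,r))}\Big)\le2\theta_r(x).$$
Adding the three bounds proves (2.1). □

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $i$, all $A\in\sigma(X_j:j\le i)$ and all $B\in\sigma(X_j:j\ge i+k)$. We make three assumptions.

**B0** $\alpha(k)=O(k^{-a})$ for some $a>0$.

**B1** There is an $m_0$ such that, for each $m\ge m_0$, the conditional law of $V_i$ given $U_i$ has a version that is the same for all $i\ge m$.

**B2** There is a $\Lambda$ such that, for $m=m_0$, we have $P(U_i\in B)\le\Lambda P(U_j\in B)$ for all $i,j\ge m_0$ and all Borel sets $B$.

Assumption **B1** is condition (3.2) of Caires and Ferreira (2003), and **B2** is the form that their assumption A1 takes for a bounded sequence. Both hold for every stationary sequence. They also hold for homogeneous Markov chains whose initial and transition densities are bounded away from zero and infinity. We write $R^{(m)}(u)\in[0,1]$ for the mean of the conditional law in **B1**, so that $\Pi_n=R^{(n)}(X_n,\dots,X_1)$.

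**Lemma 2.3.** *Under **B1** and **B2**, the inequality in **B2** holds for every $m\ge m_0$ with the same $\Lambda$. Moreover, for each $\varepsilon>0$ there are $l\ge m_0$ and a continuous $g:[0,1]^l\to[0,1]$ such that*
$$E\big|R^{(m)}(U_i)-g(X_i,\dots,X_{i-l+1})\big|\le\varepsilon\qquad\text{for all }i\ge m\ge l. \tag{2.3}$$

*Proof.* Let $P_i$ be the law of $(X_i,X_{i+1},\dots)$. By **B1**, all the $P_i$ are built from their initial $m_0$-blocks by the same kernels. So $dP_i/dP_j$ is a function of that block and is at most $\Lambda$. This proves the first assertion.

The Cesàro means of $dP_i/dP_1$ have a weak limit point in $L^2(P_1)$. It is the density of a stationary law $\bar P$ with $P_i\le\Lambda\bar P$ for all $i$. This density again depends only on the initial block, so $\bar P$ has the same regression functions $R^{(m)}$. By martingale convergence in the two-sided extension of $\bar P$, we can choose $l$ so that $R^{(m)}$ and $R^{(l)}$ are within $\varepsilon/(2\Lambda)$ in $L^1(\bar P)$ for all $m\ge l$. Then choose a continuous $g$ within the same distance of $R^{(l)}$. □

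**Theorem 2.1.** *Suppose that $X$ takes values in $[0,1]$ and satisfies **B0**–**B2**. Let $m=m_n\to\infty$ in such a way that*
$$\limsup_{n\to\infty}\frac{m_n}{\log\log n}<\frac1{\log\kappa}, \tag{2.4}$$
*and put $L=L_n=\lceil\log n/(\log\log n)^2\rceil$. Then*
$$\frac1L\int_0^LE\big|R_{n,2^{-t}}-\Pi_n\big|\,dt\to0. \tag{2.5}$$
*In particular, the analogue predictor $L^{-1}\int_0^LR_{n,2^{-t}}\,dt$ is consistent.*

*Proof.* Define
$$\mu_n(A)=\frac1{n-m}\sum_{i=m}^{n-1}1_{[U_i\in A]},\qquad \mu_n^V(A)=\frac1{n-m}\sum_{i=m}^{n-1}V_i1_{[U_i\in A]},$$
and let $\mu$ and $\mu^V$ be their expectations. Then $d\mu^V=R^{(m)}d\mu$ by **B1**, and the law of $U_n$ is at most $\Lambda\mu$ by Lemma 2.3. Conditions (1.2) and (2.4) give $s=(\log n)^{o(1)}$, and hence
$$s\kappa^m/L\to0,\qquad m\delta\to0,\qquad m(L+s)=o(\log n). \tag{2.6}$$

**(a)** *The sampling error.* Partition $[0,1]^m$ into cells of side $2^{-L-s}$. By (2.6) there are $n^{o(1)}$ of them. Put
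$$\Delta=\sum_{\text{cells }A}\big(|\mu_n(A)-\mu(A)|+|\mu_n^V(A)-\mu^V(A)|\big).$$
Two summands of $\mu_n(A)$ or $\mu^V_n(A)$ at lag $k>m$ have covariance at most $4\alpha(k-m)$ in absolute value. So
$$\operatorname{Var}\mu_n(A),\ \operatorname{Var}\mu_n^V(A)\le\frac{C}{n-m}\Big(m+\sum_{k\le n}\alpha(k)\Big), \tag{2.7}$$
and **B0** gives $E\Delta=O(n^{-a'})$ for some $a'>0$.

Let $r\ge2^{-L}$ and $B=B(x,r)$. The cells contained in $B$ cover $B(x,(1-\delta)r)\cap[0,1]^m$, and the cells that meet $B$ lie in $B(x,(1+\delta)r)$. Thus $|\mu_n(B)-\mu(B)|$ and $|\mu_n^V(B)-\mu^V(B)|$ are both at most $\Delta+(e^{\theta_r(x)}-1)\mu(B)$.

For $x=U_n$, the difference $|R_{n,r}-\mathcal A_rR^{(m)}(U_n)|$ is at most the sum of these two errors divided by $\mu(B)$, even if the window is empty. It is also at most 1. Consequently
$$\big|R_{n,r}-\mathcal A_rR^{(m)}(U_n)\big|\le\Big(\frac{2\Delta}{\mu(B(U_n,r))}\Big)^{1/2}+4\theta_r(U_n).$$
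By the Cauchy–Schwarz inequality and (2.2), the first term has expectation at most
$$\big(2\Lambda(1+m2^{L+1})^mE\Delta\big)^{1/2}\to0 .$$
By Lemma 2.2, the expectation of the second term, averaged over $t$, is at most $4\Lambda Cm\delta\to0$.

**(b)** *The bias.* Take $\varepsilon$, $l$ and $g$ as in Lemma 2.3, and regard $g$ as a function on $[0,1]^m$. Then
$$|\mathcal A_rR^{(m)}(U_n)-\Pi_n|\le|\mathcal A_r(R^{(m)}-g)(U_n)|+|\mathcal A_rg(U_n)-g(U_n)|+|g(U_n)-\Pi_n| .$$
Take expectations and average over $t$. By (2.1), (2.3) and (2.6), the first term gives at most $\Lambda\varepsilon+o(1)$. The second is bounded by the modulus of continuity of $g$ at $2^{-t}/w_l$, whose average over $[0,L]$ tends to zero. The third gives at most $\varepsilon$, by (2.3) with $i=m=n$. Since $\varepsilon$ is arbitrary, (2.5) follows. □

The predictor in the theorem requires no knowledge of $a$, $m_0$ or $\Lambda$. Statement (2.5) says that most radii, on a logarithmic scale, are good. It makes no assertion about a single radius prescribed in advance.

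## 3 Typical Points with Atypical Neighbours

We now construct a product measure whose typical points have almost no typical neighbours, at exponentially many scales at once. The idea is that a point beside a gap in the support is within reach of fewer points than usual, so it is selected as a neighbour too rarely. With $k$ coordinates this deficit can be detected with error probability $e^{-ck}$, which allows exponentially many scales to be tested together.

Uneven selection of neighbours is known as hubness in data analysis (Radovanović et al. (2010)), and a related effect is called natural type selection in source coding (Zamir and Rose (2001)). The function $W$ below is a kernel counterpart of the selection densities of Györfi et al. (2026). The exponential tilting in Lemma 3.2 is the standard way to estimate the mass of a high-dimensional ball; see Dembo and Kontoyiannis (2002).

Let $b\ge9$ be odd. Let $\nu$ be the law of a number in $[0,1]$ whose base-$b$ digits are independent and uniform on $\{0,\dots,b-1\}\setminus\{(b-1)/2\}$. Write $S$ for its support and $\sigma=\log(b-1)/\log b\in(1/2,1)$. The measure has no atoms, and we ignore the countably many points with two expansions. A *cylinder of level $j$* is an interval obtained by fixing $j$ admissible initial digits.

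We first record that
$$\nu[x-t,x+t]\le5t^\sigma\quad(x\in\mathbb R,\ t>0),\qquad \nu[x-t,x+t]\ge t^\sigma/4\quad(x\in S,\ 0<t\le1). \tag{3.1}$$
To see this for $t<1$, write $t=\tau b^{-j}$ with $1\le\tau<b$. The interval overlaps at most $2\tau+2\le4\tau$ cylinders of level $j$. If $x\in S$, it contains at least $\max(1,\tau-3)\ge\tau/4$ of them, within the cylinder of level $j-1$ that holds $x$. Each has mass $b^{-j\sigma}$, and $\tau(b-1)/b\le\tau^\sigma\le\tau$. This gives (3.1).

We also have, uniformly in $0<t\le1$,
$$F(t):=\nu[0,t]=t^\sigma\big(1+O(1/b)\big). \tag{3.2}$$
Indeed, counting first digits gives $F(t)=t+O(1/b)$. For $t\le1/3$ this improves to
$$(b-1)F(t)=\lfloor bt\rfloor+F(bt-\lfloor bt\rfloor)=bt+O(1/b).$$
These two estimates prove (3.2) on $[1/b,1]$. It extends to $(0,1]$ because $F(t)/t^\sigma$ is unchanged when $t$ is divided by $b$.

Let $\varphi(t)=\exp(-|t|^p)$, or $\varphi(t)=1_{[|t|<1]}$ if $p=\infty$. For $x\in S$ and $h>0$ define
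$$Z_h(x)=\int\varphi\Big(\frac{y-x}h\Big)\nu(dy),\qquad Q_{x,h}(dy)=\frac1{Z_h(x)}\varphi\Big(\frac{y-x}h\Big)\nu(dy).$$
By (3.1), enlarging an interval centred at $x$ by a factor $1+\rho$ multiplies its mass by at most $1+40\rho^\sigma$. Since $\varphi$ is a mixture of indicators of symmetric intervals, and $\varphi\ge1/e$ on $(-1,1)$, we obtain
$$Z_{(1+\rho)h}(x)\le(1+40\rho^\sigma)Z_h(x),\qquad Z_h(x)\ge\min(h,1)^\sigma/11. \tag{3.3}$$

Let $G_j$ be the set of points whose $j$th digit is $(b+1)/2$ and whose next four digits are zero. These points lie just to the right of a gap of length $b^{-j}$. We have $\nu(G_j)=\omega:=(b-1)^{-5}$.

**Lemma 3.1.** *If $b$ is sufficiently large, then for all $j\ge1$ and $b^{-j-3}\le h\le b^{-j-1}$,*
$$\int Q_{x,h}(G_j)\,\nu(dx)\le\tfrac34\,\omega .$$

*Proof.* The left-hand side equals $\int_{G_j}W\,d\nu$, where
$$W(y)=\int\varphi\Big(\frac{y-x}h\Big)\frac{\nu(dx)}{Z_h(x)}.$$
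As $\log2<3/4$, it suffices to show that $W(y)\to\log2$ when $b\to\infty$, for any accompanying choices of $j$, $h$ and $y\in G_j$.

Let $a$ be the left endpoint of the cylinder of level $j$ that contains $y$. Put $\tilde\nu(A)=h^{-\sigma}\nu(a+hA)$ and $\tilde y=(y-a)/h\in[0,1/b]$. Then
$$W(y)=\int\frac{\varphi(x-\tilde y)}{(\varphi*\tilde\nu)(x)}\,\tilde\nu(dx).$$
The gap gives $\tilde\nu(-b,0)=0$, and (3.2) gives $\tilde\nu[0,t]=t^\sigma(1+O(1/b))$ for $0<t\le b$. Thus $\tilde\nu$ converges vaguely to Lebesgue measure on $[0,\infty)$.

By (3.1), every interval of length 2 has $\tilde\nu$-mass at most 5. By (3.3), $\varphi*\tilde\nu\ge1/11$ on the support of $\tilde\nu$. Since $\varphi(t)\le e^{1-|t|}$, the tails of the integrals are uniformly small. Also, $\varphi$ has at most two discontinuities. It follows that $\varphi*\tilde\nu$ converges locally uniformly to $\Phi(x)=\int_{-\infty}^x\varphi$, and that
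$$W(y)\to\int_0^\infty\frac{\varphi(x)}{\Phi(x)}\,dx=\log\frac{\Phi(\infty)}{\Phi(0)}=\log2.\qquad\square$$

Put $\eta=10^{-12}$. We now fix $b$ so large that Lemma 3.1 holds and
$$1/(b-1)\le\eta/100,\qquad \nu[0,\eta/4]\le\eta/2. \tag{3.4}$$
Set $\gamma=\omega^2/960$ and $\varepsilon_k=\exp(-e^{\gamma k})$. From here on, constants depend only on the distance (1.1) unless otherwise indicated. We use the convention $1/p=0$ for $p=\infty$.

**Lemma 3.2.** *There are $c_0\in(0,1)$ and $k_0$, and Borel sets $T_k,T_k'\subset S^k$ for $k\ge k_0$, with the following properties.*

*(i) Neither set depends on the first coordinate. Membership of $T_k$ depends on finitely many digits, none of which is the first or second digit of a coordinate.*

*(ii) Both sets have $\nu^k$-measure at least $1-e^{-3\gamma k}$.*

*(iii) If $x\in T_k'$ and $\varepsilon_k\le r\le c_0w_k(k/2)^{1/p}$, then*
$$\nu^k\big(T_k\cap B(x,r)\big)\le e^{-3\gamma k}\,\nu^k\big(B(x,r)\big). \tag{3.5}$$

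*Proof.* We proceed in three steps.

**(a)** *The sets.* For an integer $i$ put
$$j(i,l)=i-2-\lfloor\log_b(1/w_l)\rfloor,\qquad I_i=\{l:\ 2\le l\le k,\ j(i,l)\ge3\}.$$
Observe that
$$b^{-i-1}<h\le b^{-i}\quad\Longrightarrow\quad b^{-j(i,l)-3}<h/w_l<b^{-j(i,l)-1}. \tag{3.6}$$
Call $i$ *relevant* if $1\le i\le e^{\gamma k}$ and $|I_i|\ge k/3$. Let $T_k$ consist of those $y\in S^k$ for which
$$\#\{l\in I_i:\ y_l\in G_{j(i,l)}\}\ge\tfrac78\,\omega|I_i|\qquad\text{for every relevant }i.$$
By Hoeffding's (1963) inequality, an average of at least $k/3$ independent indicators deviates from its mean by $\omega/8$ or more in a given direction with probability at most $\exp(-\omega^2k/96)=e^{-10\gamma k}$. Hence $\nu^k(T_k)\ge1-e^{-9\gamma k}$.

For $x\in S^k$ let $Q_h^x=\bigotimes_{l\le k}Q_{x_l,h/w_l}$. The mixture $\int Q_h^x\,\nu^k(dx)$ is again a product measure. If $i$ is relevant and $b^{-i-1}<h\le b^{-i}$, then Lemma 3.1, (3.6) and Hoeffding's inequality give
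$$\int Q_h^x(T_k)\,\nu^k(dx)\le e^{-10\gamma k}. \tag{3.7}$$

Choose $\rho>0$ with $1+40\rho^\sigma\le e^\gamma$. In each interval $(b^{-i-1},b^{-i}]$ take a set $\mathcal N_i$ of at most $C$ points, such that every $h$ in the interval has some $h'\in\mathcal N_i$ with $h\le h'\le(1+\rho)h$. By (3.3) and the monotonicity of $\varphi$, such a pair satisfies $Q_h^x\le e^{\gamma k}Q_{h'}^x$. Define
$$T_k'=\Big\{x\in S^k:\ \sum_{i\text{ relevant}}\ \sum_{h'\in\mathcal N_i}Q^x_{h'}(T_k)\le e^{-5\gamma k}\Big\}.$$
By (3.7) and Markov's inequality, $\nu^k(T_k')\ge1-Ce^{-4\gamma k}$. This proves (ii) for large $k$, and (i) is clear from the definitions. Moreover,
$$Q_h^x(T_k)\le e^{-4\gamma k}\qquad\text{if }x\in T_k',\ \ b^{-i-1}<h\le b^{-i}\ \text{ and $i$ is relevant}. \tag{3.8}$$

**(b)** *Comparison of a ball with a product measure.* Fix $x$ and $r$ as in (iii). We shall find $h\in[r/(28k),r]$ such that
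$$\frac{\nu^k(T_k\cap B(x,r))}{\nu^k(B(x,r))}\le2e^{32\sqrt k}\,Q_h^x(T_k). \tag{3.9}$$
If $p=\infty$, take $h=r$; the left-hand side then equals $Q_r^x(T_k)$.

Let $p<\infty$, let $Y$ have law $Q_h^x$, and put $\xi_l=|w_l(Y_l-x_l)/h|^p$ and $\Xi=\sum_l\xi_l$. We have $z^2e^{-z}\le3e^{-z/2}$ for $z\ge0$, and $e^{-|t|^p/2}\le\varphi(t/2)$. So (3.3) with $\rho=1$ gives $E\xi_l^2\le123$. Thus $E\Xi\le12k$ and $\operatorname{Var}\Xi\le123k$ for every $h$. By continuity there is an $h\in[r/(28k),r]$ for which
$$\tau:=(r/h)^p=E\Xi+16\sqrt k. \tag{3.10}$$
The ball is the event $[\Xi<\tau]$, and $d\nu^k=Ze^{\Xi}dQ_h^x$ for a constant $Z$. Hence the numerator in (3.9) is at most $Ze^\tau Q_h^x(T_k)$. By Chebyshev's inequality, $\tau-32\sqrt k<\Xi<\tau$ with probability at least $1/2$. So the denominator is at least $\frac12Ze^{\tau-32\sqrt k}$, and (3.9) follows.

**(c)** *The scale of $h$ is relevant.* Define $i$ by $b^{-i-1}<h\le b^{-i}$. Since $h\ge\varepsilon_k/(28k)$ and $\log b>2$, we have $i\le e^{\gamma k}$ for large $k$. Let $u$ be the number of $l\le k$ with $j(i,l)\le2$. By (3.6), each such $l$ has $h/w_l>b^{-5}$. Choose $c_0<b^{-5}$ so that $55b^5(2c_0)^\sigma\le1/2$.

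If $p=\infty$, then $h=r\le c_0w_k$, and so $u=0$. Let $p<\infty$. For each of the $u$ indices, (3.1) and (3.3) give $P(|Y_l-x_l|\le2c_0)\le1/2$, and therefore $E|Y_l-x_l|^p\ge c_0^p$. By (3.10),
$$c_0^pw_k^p\,k/2\ \ge\ r^p\ \ge\ \sum_lw_l^pE|Y_l-x_l|^p\ \ge\ u\,c_0^pw_k^p .$$
In both cases $|I_i|\ge k/2-1\ge k/3$ for large $k$. This also forces $i\ge1$, so $i$ is relevant. Now (3.8) and (3.9) bound the ratio in (3.9) by $2e^{32\sqrt k-4\gamma k}$, which proves (iii) for large $k$. □

## 4 Inconsistency

The parameter $M$ in the next theorem is needed only in Section 5. For the statement made in the introduction, take $M=1$.

**Theorem 4.1.** *Fix a distance (1.1) that satisfies (1.2). There are positive constants $C_0$, $\varepsilon$ and $n_0$ with the following property. For every integer $M\ge1$ there is a strictly stationary sequence $X^{(M)}$ with values in $[0,1]$ and $\alpha(k)\le C_0e^{-(k-M)/C_0}$, such that*
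$$P\big(\hat\Pi_n\ge\Pi_n+\varepsilon\ \text{ for every analogue predictor }\hat\Pi_n\text{ with memory }m\big)\ge\varepsilon \tag{4.1}$$
*whenever $n\ge\max(n_0,e^M)$ and*
$$1\le m\le\frac{\log n}{24\log\log n},\qquad\text{with either}\quad m\le M\quad\text{or}\quad m\ge C_0\log\log n. \tag{4.2}$$

*Proof.* The sequence will be independent except after a rare alarm, which announces a small value. The alarm can sound only after a typical path, so it will seldom have sounded after the analogues of that path.

**(a)** *Construction.* Using (1.2), choose an integer $K\ge k_0$ so large that
$$K\ge\frac{2\log b}\gamma,\qquad\sum_{k\ge K}e^{-\gamma k}\le\frac1{8b},\qquad \varepsilon_{k-1}\le c_0w_k\ \text{ for all }k>K, \tag{4.3}$$
and also $K\ge4c_0^{-p}$ if $p<\infty$. Put $q_0=e^{-\gamma K}(\varepsilon_K/(4K))^K$. Let $\Gamma$ be the set of points whose digits in positions $3,\dots,J$ are zero, with $J$ so large that
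$$\nu(\Gamma)\le\min\big(\eta q_0/4,\ 1/(4bK)\big). \tag{4.4}$$

Let $Y_t$ and $\zeta_t$, $t\in\mathbb Z$, be independent variables. Each $Y_t$ has law $\nu$, and each $\zeta_t$ is an indicator with mean $1-1/b$. Let $\mathcal F_t$ be generated by these variables up to time $t$. The *alarm* $A_t$ is the event that

1. $Y_t\in\Gamma$ and $Y_{t-1},\dots,Y_{t-K+1}\notin\Gamma$;
2. $(Y_t,\dots,Y_{t-k+1})\in T_k$ for all $k\ge K$;
3. the second digit of $Y_{t-M}$ is zero.

If $A_t$ occurs and $\zeta_{t+1}=1$, let $X_{t+1}$ be $Y_{t+1}$ with its first digit replaced by zero. Otherwise let $X_{t+1}=Y_{t+1}$. This defines a stationary sequence $X=X^{(M)}$ in $S$. First digits play no part in the three conditions, so $Y$ may be replaced by $X$ in them.

Given $\mathcal F_t$, the variable $X_{t+1}$ has a density with respect to $\nu$. It equals 1 off $A_t$, and on $A_t$ it is a fixed function with values in $[1/b,b]$. By condition 1, alarms are at least $K$ steps apart, so $k\ge K$ consecutive times contain at most $2k/K$ of them. Multiplying the one-step densities and using (4.3), we get
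$$e^{-\gamma k}\nu^k\le P\big((X_t,\dots,X_{t-k+1})\in\cdot\mid\mathcal F_{t-k}\big)\le e^{\gamma k}\nu^k,\qquad k\ge K. \tag{4.5}$$

For $q\ge K$, define $A_t^q$ as $A_t$, but with condition 2 required only for $k\le q$. This event depends on the last $\max(q,M+1)$ values of $Y$ up to time $t$, and
$$P(A_t^q\setminus A_t)\le Ce^{-\gamma q}. \tag{4.6}$$
Let $k>M+K$, and rebuild each $X_t$ with $t\ge k$ using $A_{t-1}^{t-1}$ in place of $A_{t-1}$. The new sequence is independent of $\mathcal F_0$, and it differs from $(X_t)_{t\ge k}$ with probability at most $Ce^{-\gamma k}$. It follows that $\alpha(k)\le Ce^{-\gamma(k-M)}$ for all $k$.

Let $H_m$ be the set of $x\in S^m$ such that $(x_1,\dots,x_k)\in T_k'$ for all $K\le k\le m$. By Lemma 3.2(i), the event $A_t\cap[U_t\in H_m]$ is the intersection of $[Y_t\in\Gamma]$ with an event in $\mathcal F_{t-1}$. Lemma 3.2(ii) and (4.3)–(4.5) therefore give
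$$P(A_t,\ U_t\in H_m)\ge\nu(\Gamma)\Big(\frac1{b-1}-K\nu(\Gamma)-2\sum_{k\ge K}e^{-2\gamma k}\Big)\ge\frac{\nu(\Gamma)}{2b}=:\pi_0 . \tag{4.7}$$

**(b)** *Let $x\in H_m$ and $r>0$. Suppose either that $m\le M$, or that $m\ge K$ and $r\ge\varepsilon_m$. Then*
$$P\big(V_t\le\eta/4\mid U_t\in B(x,r)\big)\le\eta. \tag{4.8}$$

Write $D=[U_t\in B(x,r)]$. By (3.4) it is enough to prove that $P(A_t\mid D)\le\eta/2$.

The second digit of $Y_{t-M}$ affects only $X_{t-M}$ and $X_{t+1}$. If $m\le M$, it is therefore independent of $U_t$, and $P(A_t\mid D)\le1/(b-1)$.

In the other case, for $K\le k\le m$, let $r_k$ be the radius left for the $k$ latest coordinates once the earlier ones are known. For $p<\infty$ this means
$$r_k^p=\Big(r^p-\sum_{l=k+1}^mw_l^p|X_{t-l+1}-x_l|^p\Big)_+ .$$
For $p=\infty$, put $r_k=r$ if $w_l|X_{t-l+1}-x_l|<r$ for all $k<l\le m$, and $r_k=0$ otherwise. Then $r_k$ is $\mathcal F_{t-k}$-measurable, and
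$$D=\big[(X_t,\dots,X_{t-k+1})\in B((x_1,\dots,x_k),r_k)\big].$$
Define
$$D_K=[r_K\ge\varepsilon_K],\qquad D_k=\big[\varepsilon_k\le r_k\le c_0w_k(k/2)^{1/p}\big]\quad(K<k\le m).$$

These events cover $D$. Indeed, $r_m=r\ge\varepsilon_m$, so on $D\setminus D_K$ there is a least $k>K$ with $r_k\ge\varepsilon_k$. For this $k$ we have $r_{k-1}<\varepsilon_{k-1}\le c_0w_k$. If $p=\infty$, then $r_k=r_{k-1}$. If $p<\infty$, then
$$r_k^p\le r_{k-1}^p+w_k^p\le2w_k^p\le c_0^pw_k^p\,k/2 .$$
In both cases $D_k$ occurs.

On $D_k$ with $k>K$, condition 2, (3.5) and the two sides of (4.5) give
$$P(A_t\cap D\mid\mathcal F_{t-k})\le e^{-\gamma k}P(D\mid\mathcal F_{t-k}).$$
On $D_K$, the remaining ball contains the open cube of half-side $\varepsilon_K/K$ about its centre. So $P(D\mid\mathcal F_{t-K})\ge q_0$ by (3.1) and (4.5), whereas $P(A_t\mid\mathcal F_{t-K})\le\nu(\Gamma)\le\eta q_0/4$. Taking expectations and summing,
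$$P(A_t\cap D)\le\Big(\frac\eta4+\sum_{k>K}e^{-\gamma k}\Big)P(D)\le\frac\eta2P(D).$$

**(c)** *All windows around a fixed point.* Assume (4.2) with $C_0\ge2/\gamma$, and let $M\le\log n$. All estimates below hold for large $n$, uniformly in $m$, $M$ and $x\in H_m$. Put
$$g=2m+\lceil(\log n)^2\rceil,\qquad r_*=(\log n)^{-10}.$$
Call an index $i$ *early* if $m\le i<n-g$, and *late* if $n-g\le i<n$. Let $N(r)$ count the early $i$ with $U_i\in B(x,r)$, and let $N'(r)$ count those among them with $V_i\le\eta/4$. We claim that, with probability at least $3/4$,
$$N'(r)\le N(r)/4\ \text{ for all }r>0,\qquad\text{and}\qquad N(r_*)\ge4g. \tag{4.9}$$

Put $\lambda(r)=EN(r)$. Spheres have $\nu^m$-measure zero, so $\lambda$ rises continuously from $0$ to $\lambda(m+1)=n-g-m$. The one-step densities and (3.1) give
$$P(|X_i-z|<r\mid\mathcal F_{i-1})\le5b\,r^{1/2} \tag{4.10}$$
for every $\mathcal F_{i-1}$-measurable $z$. Together with the upper bound on $m$ in (4.2), they also give
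$$P(U_i\in B(x,r_*))\ge\Big(\frac{r_*}{4bm}\Big)^m\ge(\log n)^{-12m}\ge n^{-1/2}.$$
Thus $\lambda(r_*)\ge\sqrt n/2$.

Summands of $N$ or $N'$ at a lag greater than $g$ have covariance at most $\alpha(g-m)\le n^{-3}$. For shorter lags, apply (4.10) to the latest coordinate of the later block, recalling that $w_1=1$. This yields
$$\operatorname{Var}N(r),\ \operatorname{Var}N'(r)\le\lambda(r)\big(1+2g\min(1,5br^{1/2})\big)+1. \tag{4.11}$$
The bracket is at most 2 for $r\le r_*$, and at most $\lambda(r)^{1/2}$ for $r>r_*$. So both variances are at most $3\lambda(r)^{3/2}$ whenever $\lambda(r)\ge1$.

Choose radii $\rho_0<\dots<\rho_I=m+1$ such that $\lambda_j:=\lambda(\rho_j)=2^j\lambda_0$ and $10^{10}\le\lambda_0<2\cdot10^{10}$. By (4.10), $\rho_0\ge n^{-3}$. If $m\ge C_0\log\log n$, then $m\ge K$ and $\varepsilon_m\le n^{-3}$. So under either alternative in (4.2), step **(b)** gives $EN'(\rho_j)\le\eta\lambda_j$ for all $j$. Markov's and Chebyshev's inequalities now give $P(N'(\rho_0)>0)\le0.02$ and
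$$\sum_jP\big(|N(\rho_j)-\lambda_j|>\lambda_j/2\ \text{ or }\ N'(\rho_j)>\lambda_j/16\big)\le3(4+32^2)\sum_j\lambda_j^{-1/2}<0.11. \tag{4.12}$$

Outside these events, $N'(r)=0$ for $r\le\rho_0$. For $\rho_j<r\le\rho_{j+1}$ we have $N'(r)\le\lambda_j/8\le N(r)/4$, and the counts do not change beyond $\rho_I$. Finally, $P(N(r_*)<4g)\to0$ by Chebyshev's inequality. This proves the claim.

**(d)** *The windows around $U_n$.* Put $q=\lfloor g/2\rfloor$, and build $U_n'$ as $U_n$, but from the events $A_t^q$. The pair $(U_n',1_{A_n^q})$ is independent of $\mathcal F_{n-g}$, and hence of all the early pairs $(U_i,V_i)$. By (4.6), it equals $(U_n,1_{A_n})$ with probability $1-o(1)$. Condition on this pair and use (4.7) and step **(c)**. We find that, with probability at least $\frac34\pi_0-o(1)$, the event $A_n^q$ occurs and (4.9) holds at $x=U_n$.

By (4.10), the probability that some late $U_i$ lies in $B(U_n,r_*)$ is at most $5bg\,r_*^{1/2}=o(1)$. Suppose that none does and that (4.9) holds. A window of radius at most $r_*$ then contains only early indices. A larger window contains at most $g\le N(r)/4$ late ones. So in every non-empty window, at least half of the $V_i$ exceed $\eta/4$. Every such window has average at least $\eta/8$, and the same bound follows for every analogue predictor.

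On the other hand, $E[X_{n+1}\mid\mathcal F_n]\le2/b$ on $A_n$. The event $A_n^q$ is determined by $X_1,\dots,X_n$, so on this event
$$\Pi_n\le2/b+P(A_n^q\setminus A_n\mid X_1,\dots,X_n).$$
By (4.6), the right-hand side is at most $3/b<\eta/32$ with probability $1-o(1)$. This proves (4.1) with $\varepsilon=\min(\eta/32,\pi_0/2)$. □

**Remarks**

(i) The sequence $X^{(1)}$ satisfies **B0**–**B2**. The same sequence is therefore predicted consistently when $m_n\to\infty$ under (2.4), and inconsistently by every analogue predictor when $m_n$ satisfies (4.2) for infinitely many $n$.

(ii) The upper bound on $m$ in (4.2) serves only to control windows that contain few points. For any $m\ge C_0\log\log n$, (4.1) remains true for the analogue predictors whose weights are all at most $1/(8g^2)$, with $g$ as in step **(c)**. Such weights exist only if $n\ge8g^2$, so we may take $g^2\le\lambda_0<2g^2$. Then (4.11) again gives the variance bound $3\lambda_j^{3/2}$, and (4.12) holds. Outside the events in (4.12), every window of radius greater than $\rho_0$ has at least $4g$ early points and average at least $\eta/8$. The smaller windows involve at most $4g^2$ points, which carry at most half of the weight. So the predictor is at least $\eta/16$, and the proof ends as before.

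(iii) The marginal distribution of $X^{(M)}$ is singular. This is permitted by **B2**, and by assumption A1 of Caires and Ferreira (2003). We do not determine the admissible memory under additional assumptions on densities or smoothness. Nor have we tried to optimize the constants: $C_0$ is very large and $\varepsilon$ is very small. Whether the transition occurs at a definite multiple of $\log\log n$ remains open.

## 5 A Comparison with Histogram Predictors

The sequences just constructed are not hard to predict by other means. Partition $[0,1]^m$ into $b^{dm}$ cubes according to the first $d$ digits of each coordinate. Let $\tilde\Pi_n$ be the mean of those $V_i$, $m\le i<n$, for which $U_i$ lies in the same cube as $U_n$, and let it be zero if there are none. Part (i) of the next proposition is in the spirit of Morvai, Yakowitz and Algoet (1997), and is included for comparison.

**Proposition 5.1.** *(i) Under **B0**–**B2**, the predictor $\tilde\Pi_n$ is consistent if $m\to\infty$, $d\to\infty$ and $md=o(\log n)$.*

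*(ii) For each $\delta>0$ there are $q$, $d$ and $C_\delta$, independent of $M$, such that for the sequence $X^{(M)}$ and memory $m=M+q$,*
$$E|\tilde\Pi_n-\Pi_n|\le\delta\qquad\text{for all }n\ge e^{C_\delta M}.$$

*Proof.* Use the notation of the proof of Theorem 2.1, with $\Delta$ formed from the present cubes. For $u$ in a cube $A$, put $f(u)=\mu^V(A)/\mu(A)$. On $[U_n\in A]$ we have $|\tilde\Pi_n-f(U_n)|\le(\Delta/\mu(A))^{1/2}$. The Cauchy–Schwarz inequality and (2.7) give
$$E|\tilde\Pi_n-f(U_n)|\le(\Lambda b^{dm}E\Delta)^{1/2}\le C\Lambda^{1/2}b^{dm}\Big(\frac{m+\sum_{k\le n}\alpha(k)}{n-m}\Big)^{1/4}. \tag{5.1}$$

In case (i) this tends to zero. The bias is treated as in step **(b)** of Theorem 2.1. Lemma 2.2 is not needed, because averaging over the cubes is a contraction of $L^1(\mu)$.

In case (ii), $A_n^q$ is determined by the cube of $U_n$ once $d$ is large enough in terms of $q$. The variable $E[X_{n+1}\mid\mathcal F_n]$ takes one value on $A_n$ and another off it. By (4.6), it is within $Ce^{-\gamma q/2}$ in $L^2$ of a function of that cube. Both $f(U_n)$ and $\Pi_n$ are its projections onto subspaces containing all such functions, so
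$$E|f(U_n)-\Pi_n|\le2Ce^{-\gamma q/2}.$$
Choose $q\ge K$ to make this at most $\delta/2$. Since $\Lambda=1$ and $\sum_k\alpha(k)\le M+C$, the bound (5.1) is at most $\delta/2$ for $n\ge e^{C_\delta M}$, if $C_\delta$ is large. □

If $n\le\exp(e^{M/C_0})$, then $C_0\log\log n\le M$, so every $m$ satisfies one of the two alternatives in (4.2). Theorem 4.1 and Proposition 5.1 therefore give the following.

**Corollary 5.2.** *Let $\delta>0$, and let $M$ be sufficiently large in terms of $\delta$. For the sequence $X^{(M)}$ and every sample size with*
$$e^{M^2}\le n\le\exp\big(e^{M/C_0}\big),$$
*the histogram predictor of Proposition 5.1(ii) satisfies $E|\tilde\Pi_n-\Pi_n|\le\delta$. For the same $n$, every analogue predictor with any non-random memory $m\le\log n/(24\log\log n)$ satisfies $E|\hat\Pi_n-\Pi_n|\ge\varepsilon^2$, where $\varepsilon>0$ does not depend on $M$ or $\delta$.*

The memory of the histogram lies within the range allowed to the analogue predictors, so the difference comes from the way in which past paths are selected. A short memory does not reach the relevant lag. With a long one, a window centred at the observed path selects unrepresentative paths at every fine scale that the sample can resolve, and dilutes the alarm at the coarse scales.
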